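\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\real}{\mathbb{R}}
\newcommand{\complex}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Op}{\operatorname{Op}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\pmin}{p_{\min}}
\newcommand{\pmax}{p_{\max}}

\begin{document}

\title{\bf Sharp convergence of eigencomputations for polynomial optimization on the sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

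\begin{abstract}
The HRSOS hierarchy of Lovitz and Johnston bounds the minimum on the sphere of a real form of degree $2d$ in $n$ variables, using one eigencomputation per level. Their error bound at level $k$ scales as $n^{\lfloor d/2\rfloor+1}/k$ for fixed $d$, and is exponential in $d$. We show that a second eigencomputation of the same size reduces the error to $O((d\sqrt n+d^2)/k)$ in the same normalization. For fixed $d$, we also determine the worst-case error of HRSOS itself relative to the range of the form: it is $\Theta(n/k+(n/k)^{d-1})$. Once $k\geq 3d^2n$ it is $\Theta(d^2n/k)$, with absolute constants. Finally, we compute the limit of $k$ times the error for every form. The limit is positive unless the Hessian vanishes at every minimizer, which settles a question of Blomenhofer and Laurent. As an application, we obtain a multiplicative guarantee for the real tensor spectral norm.
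\end{abstract}

\tableofcontents

\section{Introduction}

Write $\V=\real^n$, and write $S^{2d}(\V^*)$ for the space of real forms of degree $2d$ on $\V$. Given $p\in S^{2d}(\V^*)$, we want lower bounds on
\begin{equation}\label{eq:problem}
\pmin=\min_{x\in\V,\ \norm{x}=1}p(x).
\end{equation}
Quadratic forms lead to an eigenvalue problem, while quartic forms already encode the stability number of a graph and the $2\to4$ norm of a matrix. We assume that $n,d\geq2$, except in the results on tensors.

The sum-of-squares approach to~\eqref{eq:problem} solves semidefinite programs, which limits it to few variables in practice. Lovitz and Johnston~\cite{LJ} introduced the \emph{HRSOS hierarchy}, whose $k$-th level is a sparse generalized eigenvalue problem, and proved that its error is $O(1/k)$. Their theorem leaves two issues open. First, the hierarchy is meant for large $n$, but the constant in the bound is a high power of $n$. Second, the true rate in $k$ was not known: Blomenhofer and Laurent~\cite{BL} proved a lower bound $\Omega(1/k^2)$ and asked for the gap to be closed.

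We address both issues. Below we recall the HRSOS hierarchy, state our results, and compare them with earlier work. Section~\ref{sec:background} fixes notation. Section~\ref{sec:upper} proves the upper bounds and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:exact} computes the leading term of the error, and Section~\ref{sec:tensor} treats tensors.

\subsection{The HRSOS hierarchy}

Regard $p$ as a symmetric tensor of order $2d$. Flattening it into a square matrix gives the \emph{maximally symmetric Gram operator} $P=M(p)$, which acts on $S^d(\complex^n)$. Put $s(x)=\norm{x}^{2d}$ and $N=M(s)$. For $k\geq d$, let $P_k$ and $N_k$ be the compressions of $P\otimes I^{\otimes (k-d)}$ and $N\otimes I^{\otimes (k-d)}$ to $S^k(\complex^n)$. The $k$-th HRSOS bound is
\[
\eta_k=\lambda_{\min}(N_k^{-1/2}P_kN_k^{-1/2})=\max\{\eta: P_k-\eta N_k\succeq0\}.
\]

\begin{theorem}[Lovitz and Johnston~\cite{LJ}]\label{thm:LJ}
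The bounds $\eta_k$ increase to $\pmin$, and
\[
\pmin-\eta_k\leq\norm{P}_\infty\,(1+\kappa(N))\,\frac{4d(n-1)}{\delta(d)(k+1)},\qquad \delta(d)=2^d\binom{2d}{d}^{-1}.
\]
\end{theorem}

Here $\norm{\cdot}_\infty$ is the operator norm and $\kappa$ is the condition number. For fixed $d$ the constant grows at least as $n^{\lfloor d/2\rfloor+1}$ (see Lemma~\ref{lem:normN}), and it is exponential in $d$.

\subsection{A hierarchy with square-root dependence on the dimension}

The ordinary eigenvalue $\lambda_{\min}(P_k)$ is also a lower bound on $\pmin$, although it need not converge to $\pmin$. It turns out to be accurate on the forms for which $\eta_k$ is slow. We therefore define
\[
\xi_k=\max\{\eta_k,\ \lambda_{\min}(P_k)\}.
\]
Computing $\xi_k$ requires no matrices beyond those of HRSOS. Throughout, $c$ denotes a positive absolute constant.

\begin{theorem}[Two eigencomputations]\label{thm:sqrt}
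For every $p\in S^{2d}(\V^*)$ the bounds $\xi_k$ increase to $\pmin$, and for all $k\geq d$,
\begin{equation}\label{eq:sqrt}
\pmin-\xi_k\leq\norm{P}_\infty\,\frac{8d\sqrt n+15d^2}{k}.
\end{equation}
Moreover:
\begin{enumerate}
\item[(a)] The form $p=x_1^{2d-2}(x_2^2+\dots+x_n^2)$ has $\pmin-\xi_k\geq c\norm{P}_\infty d\sqrt n/k$ for all $k\geq d^2n$.
\item[(b)] The form $p=-x_1^{2d}$ has $\norm{P}_\infty=1$ and $\pmin-\eta_k\geq c\min\{1/d,\,dn/k\}$ for all $k\geq d$.
\end{enumerate}
\end{theorem}

By (a), the dependence of~\eqref{eq:sqrt} on $n$ and $k$ is sharp for $k\geq d^2n$, and so is the dependence on $d$ if also $n\geq d^2$. We do not claim sharpness at lower levels. By (b), no analysis of $\eta_k$ alone can give~\eqref{eq:sqrt}. For fixed $d$ and small fixed $\epsilon$, the accuracy $\epsilon\norm{P}_\infty$ is reached by $\xi_k$ with matrices of size $\exp(O(\sqrt n\log n))$, whereas $\eta_k$ needs size $\exp(\Omega(n))$.

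\subsection{The worst-case error of HRSOS}

A second standard way to measure the error is relative to the range of $p$ on the sphere. Let
\[
\Err(n,d,k)=\sup_p\frac{\pmin-\eta_k}{\pmax-\pmin},
\]
where $p$ runs over the forms in $S^{2d}(\V^*)$ that are not constant on the sphere.

\begin{theorem}[Worst-case error]\label{thm:range}
If $k\geq3d^2n$, then
\begin{equation}\label{eq:high}
c\,\frac{d^2n}{k}\leq\Err(n,d,k)\leq\frac{2d^2n}{k}.
\end{equation}
If $d\leq k<3d^2n$, then
\begin{equation}\label{eq:low}
\max\Big\{c,\ \Big(\frac{cn}{k}\Big)^{d-1}-1\Big\}\leq\Err(n,d,k)\leq\Big(44+\frac{11n}{k}\Big)^{d-1}.
\end{equation}
In particular, for fixed $d$ we have $\Err(n,d,k)=\Theta(n/k+(n/k)^{d-1})$ uniformly in $n$ and $k$.
\end{theorem}

\subsection{The leading term of the error}

For an individual form we can find the error exactly to first order. Let $\Delta_S$ be the Laplace--Beltrami operator of the unit sphere, and put
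\[
\Lambda(p)=\frac18\Big(1-\frac1{\sqrt{2d-1}}\Big)^2\max\{\Delta_Sp(x):\ \norm{x}=1,\ p(x)=\pmin\}.
\]

\begin{theorem}[Exact rate]\label{thm:limit}
For every $p\in S^{2d}(\V^*)$, the limit $\lim_k k(\pmin-\eta_k)$ exists and is at least $\Lambda(p)$. It equals $\Lambda(p)$ if the set of minimizers contains no great circle, and also if $\Lambda(p)=0$.
\end{theorem}

At a minimizer, $\Delta_Sp$ is the trace of the positive semidefinite Hessian of $p$ on the sphere. The error is therefore $\Theta(1/k)$ if this Hessian is nonzero at some minimizer, and $o(1/k)$ otherwise. This answers the question of~\cite{BL}. Theorem~\ref{thm:general} gives a formula for the limit that holds for all $p$.

\subsection{Related work}

The closest work is~\cite{BL}. It reproves Theorem~\ref{thm:LJ} with an explicit constant of similar size, and gives a bound $C_{n,d}(\pmax-\pmin)/k$. It also shows that HRSOS lacks generic finite convergence, and proves the lower bound $\Omega(1/k^2)$ for a quartic in five variables. Moreno and Chandrasekaran~\cite{MC} extend the construction of HRSOS to constrained problems. The sum-of-squares hierarchy converges faster in $k$, at the price of semidefinite programming. Fang and Fawzi~\cite{FF} proved the rate $O(1/k^2)$, and $O(1/k^4)$ is announced in~\cite{B+}.

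Theorem~\ref{thm:LJ} rests on the quantum de Finetti theorem of~\cite{CKMR}, whose dimension dependence was recently improved by Jeronimo, Wu and Xu~\cite{JWX}. Inserting their result into the proof in~\cite{LJ} leaves a bound of order $n^{\lfloor d/2\rfloor+1/2}/k$. We use their result as one ingredient of~\eqref{eq:sqrt}, and nowhere else.

Our expansion in iterated Laplacians is a Gaussian version of an argument of Reznick~\cite{Rez95}. Hermitian versions of that argument appear in~\cite{TY,MNR}. Combined with the reduction in~\cite{LJ}, they would give $\Err=O(n/k)$ for large $k$, with a constant exponential in $d$. The approximation ratio $(n/k)^{d-1}$ is known for the sum-of-squares hierarchy~\cite{BGGLT} (see also~\cite{JWXb}). By~\eqref{eq:low}, the much weaker HRSOS hierarchy attains it too.

Theorem~\ref{thm:limit} is a harmonic approximation of the kind found in Melin's inequality~\cite{Mel}, in Deleporte's version of it for Toeplitz operators~\cite{Del}, and in Bogoliubov theory~\cite{LNSS}. We give a direct proof for the pencil $(P_k,N_k)$. It borrows from~\cite{JWX} the idea of examining an eigenvector at the tensor power with which it has the largest overlap.

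\section{Background and notation}\label{sec:background}

This section translates the hierarchy into the language of differential operators. We write $(k)_d=k(k-1)\cdots(k-d+1)$. Given $p$, we always put
\[
q=p-\pmin s\geq0,\qquad Q=M(q).
\]

\subsubsection*{Multilinear and Hermitian forms}

We write $p(v_1,\dots,v_{2d})$ for the symmetric multilinear form of $p$, and use exponents for repeated arguments. The tensor $J=\sum_ie_i\otimes e_i$ fills two arguments. Let $\norm{p}_S$ be the maximum of $|p|$ on the unit sphere. Banach's theorem~\cite{Ban} states that
\begin{equation}\label{eq:banach}
|p(v_1,\dots,v_{2d})|\leq\norm{p}_S\norm{v_1}\cdots\norm{v_{2d}}\qquad(v_i\in\real^n).
\end{equation}
The Hermitian form of $P$ is $P(z,\bar z)=\ip{z^{\otimes d}}{Pz^{\otimes d}}=p(z^d,\bar z^d)$. Expanding $\operatorname{Re}(e^{i\theta}z)=(e^{i\theta}z+e^{-i\theta}\bar z)/2$ gives
\begin{equation}\label{eq:average}
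P(z,\bar z)=4^d\binom{2d}{d}^{-1}\int_0^{2\pi}p(\operatorname{Re}(e^{i\theta}z))\,\frac{d\theta}{2\pi}.
\end{equation}
In particular $Q(z,\bar z)\geq0$ on $\complex^n$. This is the real-to-Hermitian reduction of~\cite{LJ}.

\subsubsection*{Fock space}

Let $\F=\complex[z_1,\dots,z_n]$, with the inner product in which the monomials are orthogonal and $\norm{z^\alpha}^2=\alpha!$. Equivalently, $\norm{\psi}^2=\pi^{-n}\int_{\complex^n}|\psi(z)|^2e^{-\norm{z}^2}$. The adjoint of multiplication by $z_i$ is $\partial_i$. Let $\F_k$ be the homogeneous part of degree $k$. For a polynomial $h(z,\bar z)=\sum h_{\alpha\beta}z^\alpha\bar z^\beta$, put
\[
\Op(h)=\sum h_{\alpha\beta}z^\alpha\partial^\beta.
\]
Both the inner product and $\Op$ are compatible with unitary changes of coordinates.

Let $W(p)=\Op(P(z,\bar z))$. The identification of symmetric tensors with forms takes $S^k(\complex^n)$ to $\F_k$, multiplies inner products by $k!$, and takes contraction with $e_i$ to $\partial_i/k$. Hence it takes $(k)_dP_k$ to the restriction of $W(p)$ to $\F_k$, and
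\begin{equation}\label{eq:rayleigh}
\pmin-\eta_k=-\min_{0\neq\psi\in\F_k}\frac{\ip{\psi}{W(q)\psi}}{\ip{\psi}{W(s)\psi}}.
\end{equation}
The minimum is attained at some $\psi$ with real coefficients.

Positive semidefiniteness of $P_k-\eta N_k$, or of $P_k-\eta I$, passes from level $k$ to level $k+1$ by compression. So $\eta_k$ and $\lambda_{\min}(P_k)$ are nondecreasing in $k$. Testing on real tensor powers shows that both are at most $\pmin$.

\subsubsection*{The operator $N$}

Let $\rho=\sum_i z_i^2$ and $\Delta=\sum_i\partial_i^2$.

\begin{lemma}\label{lem:N}
For unit $z\in\complex^n$ we have $\delta(d)\leq N(z,\bar z)\leq1$. For $\psi\in\F_k$ we have $\ip{\psi}{W(s)\psi}\geq\delta(d)(k)_d\norm{\psi}^2$, with equality if $\Delta\psi=0$.
\end{lemma}

\begin{proof}
The tensor $s$ is the average of $J^{\otimes d}$ over the perfect matchings of its $2d$ arguments. So $N(z,\bar z)$ is a convex combination of the functions $|\rho(z)|^{2j}\norm{z}^{2d-4j}$, in which $j=0$ has weight $d!/(2d-1)!!=\delta(d)$. The corresponding operators $\rho^j\Op(\norm{z}^{2d-4j})\Delta^j$ are positive semidefinite, and the one with $j=0$ equals $(k)_d$ on $\F_k$.
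\end{proof}

\begin{lemma}\label{lem:normN}
For every $p$ we have $\pmin\norm{N}_\infty\leq\norm{P}_\infty$. Moreover,
\[
\norm{N}_\infty\geq\Big(1+\frac{n-1}{2d-1}\Big)^{\lfloor d/2\rfloor}\geq\frac n5.
\]
\end{lemma}

\begin{proof}
Let $\Pi$ project onto the top eigenspace of $N$. The functional $p\mapsto\tr(\Pi M(p))$ is invariant under the orthogonal group. It is thus unchanged if we replace $p$ by $\bar ps$, where $\bar p\geq\pmin$ is the mean of $p$ on the sphere. Hence $\bar p\norm{N}_\infty\tr\Pi=\tr(\Pi P)\leq\norm{P}_\infty\tr\Pi$.

For the second claim, let $g$ be a standard Gaussian vector, so that $\E g^{\otimes2d}=(2d-1)!!\,s$. The Rayleigh quotient of $N$ at a real $\psi\in\F_d$ is then $\frac{d!}{(2d-1)!!}\E\psi(g)^2/\norm{\psi}^2$. Write $d=2a+b$ with $b\in\{0,1\}$, and take $\psi=z_1^b\rho^a$. Gaussian moments and the identity $\Delta(z_1^b\rho^i)=2i(n+2b+2i-2)z_1^b\rho^{i-1}$ give
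\[
\E\psi(g)^2=\prod_{i=b}^{d-1}(n+2i),\qquad\norm{\psi}^2=2^aa!\prod_{i=b}^{a+b-1}(n+2i).
\]
The Rayleigh quotient is $1$ when $n=1$, so in general it equals $\prod_{i=d-a}^{d-1}\frac{n+2i}{1+2i}$. Each factor is at least $1+\frac{n-1}{2d-1}$. The last inequality follows from Bernoulli's inequality and $a/(2d-1)\geq1/5$.
\end{proof}

\section{Proof of the upper bounds}\label{sec:upper}

We first express~\eqref{eq:rayleigh} as a ratio of Gaussian integrals over $\real^n$. The positivity of $q$ can then be used directly, which avoids the loss of $\delta(d)$. We then deduce the upper bounds in Theorems~\ref{thm:range} and~\ref{thm:sqrt}.

\subsection{Reduction to a Gaussian integral}

Let $x$ and $g$ be independent standard Gaussian vectors in $\real^n$. For a polynomial $f$, put $\hat f(x)=\E_gf(x+ig)$. This map sends monomials to Hermite polynomials. The following is a form of Wick's formula (see~\cite{Jan}).

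\begin{lemma}\label{lem:wick}
For all polynomials $\phi,f,\psi$,
\begin{equation}\label{eq:wick}
\ip{\phi}{\Op(f(z+\bar z))\psi}=\E\big[\overline{\hat\phi(x)}\,\hat f(x)\,\hat\psi(x)\big].
\end{equation}
If $f\in S^{2d}(\V^*)$ and $\phi,\psi\in\F_k$, then both sides equal $\binom{2d}{d}\ip{\phi}{W(f)\psi}$.
\end{lemma}

\begin{proof}
Replace $\phi,f,\psi$ by $e^{a\cdot z},e^{b\cdot z},e^{v\cdot z}$ with $a,b,v\in\real^n$. Both sides of~\eqref{eq:wick} become $e^{a\cdot b+b\cdot v+a\cdot v}$, and we compare Taylor coefficients in $a,b,v$. For the last claim, expand $f(z+\bar z)=\sum_r\binom{2d}{r}f(z^r,\bar z^{2d-r})$. Only the operator with $r=d$ preserves degree.
\end{proof}

\begin{lemma}\label{lem:moments}
Let $\mu_j=\E[|\hat\psi(x)|^2\norm{x}^{2j}]$.
\begin{enumerate}
\item[(a)] If $\psi\in\F_k$, then $\mu_{j+1}\geq(n+2k)\mu_j$ for all $j\geq0$.
\item[(b)] If $\deg\psi\leq k$, then $\mu_j\leq(2n+4k+4j)^j\norm{\psi}^2$.
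\end{enumerate}
\end{lemma}

\begin{proof}
Apply~\eqref{eq:wick} to $f=1$ and to $f=\rho$, for which $\hat f=\norm{x}^2-n$. This gives $\mu_0=\norm{\psi}^2$ and, for $\psi\in\F_k$, $\mu_1=(n+2k)\mu_0$. The ratios $\mu_{j+1}/\mu_j$ are nondecreasing by Cauchy--Schwarz, which proves (a).

By~\eqref{eq:wick}, multiplication of $\hat\psi$ by $x_i$ corresponds to the operator $z_i+\partial_i$. If $\deg\psi\leq k$, then
\[
\sum_i\norm{(z_i+\partial_i)\psi}^2\leq2\sum_i\big(\norm{z_i\psi}^2+\norm{\partial_i\psi}^2\big)\leq(2n+4k)\norm{\psi}^2.
\]
Each application raises the degree by at most one, so iterating proves (b).
\end{proof}

For $f\in S^{2d}(\V^*)$, define $b_j(f)=\max_{\norm{x}=1}|f(x^{2d-2j},J^j)|$. Expanding each $J$ and applying~\eqref{eq:banach} gives $b_j(f)\leq n^j\norm{f}_S$.

\begin{prop}\label{prop:reduction}
If $k\geq3d^2n$, then
\[
\pmin-\eta_k\leq\frac53\sum_{j=1}^d\frac{b_j(q)}{j!}\Big(\frac{d^2}{k}\Big)^j.
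\]
\end{prop}

\begin{proof}
Let $\psi\in\F_k$ be real and nonzero, and put $L(f)=\binom{2d}{d}\ip{\psi}{W(f)\psi}=\E[\hat\psi^2\hat f]$. Expanding $f(x+ig)$ and integrating over $g$ gives
\[
\hat f(x)=\sum_{j=0}^d(-1)^j\frac{(2d)_{2j}}{2^jj!}f(x^{2d-2j},J^j).
\]
We have $(2d)_{2j}/2^j\leq(2d^2)^j$, and $\mu_{d-j}\leq\mu_d/(2k)^j$ by Lemma~\ref{lem:moments}(a). Therefore
\[
\big|L(f)-\E[\hat\psi^2f]\big|\leq\mu_d\sum_{j=1}^d\frac{b_j(f)}{j!}\Big(\frac{d^2}{k}\Big)^j.
\]
For $f=s$ we have $\E[\hat\psi^2s]=\mu_d$, so $L(s)\geq(2-e^{1/3})\mu_d\geq\frac35\mu_d$. For $f=q$ we have $\E[\hat\psi^2q]\geq0$, so $-L(q)$ is at most the right-hand side above. Now apply~\eqref{eq:rayleigh}.
\end{proof}

\subsection{Error relative to the range}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:range}]
Note that $\norm{q}_S=\pmax-\pmin$. If $t=d^2n/k\leq1/3$, then Proposition~\ref{prop:reduction} gives
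\[
\pmin-\eta_k\leq\tfrac53(e^t-1)\norm{q}_S\leq2t\norm{q}_S.
\]
This is the upper bound in~\eqref{eq:high}.

For~\eqref{eq:low} we keep two arguments of $q$ out of the Gaussian integral, which saves one factor of $n/k$. Let $q_{ij}(x)=q(e_i,e_j,x^{2d-2})$, so that $W(q)=\sum_{i,j}z_iW(q_{ij})\partial_j$. Let $\psi\in\F_k$ be a real unit vector, and let $v(x)\in\real^n$ have entries $\widehat{\partial_i\psi}(x)$. Lemma~\ref{lem:wick} in degree $2d-2$ gives
\[
\binom{2d-2}{d-1}\ip{\psi}{W(q)\psi}=\sum_{j=0}^{d-1}(-1)^j\binom{2d-2}{2j}\E\,q\big(v(x),v(x),x^{2d-2-2j},g^{2j}\big).
\]
We bound each term using~\eqref{eq:banach}, Lemma~\ref{lem:moments}(b), $\sum_i\norm{\partial_i\psi}^2=k$ and $\E\norm{g}^{2j}\leq(2n+8k)^j$. The sum then has absolute value at most $2^{2d-3}k(2n+8k)^{d-1}\norm{q}_S$.

For the denominator, we use Lemma~\ref{lem:N}, $\binom{2d}{d}\leq4\binom{2d-2}{d-1}$ and $(k)_d\geq k^dd!/d^d\geq e^{1-d}k^d$ to get
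\[
\binom{2d-2}{d-1}\ip{\psi}{W(s)\psi}\geq2^{d-2}e^{1-d}k^d.
\]
By~\eqref{eq:rayleigh}, $\pmin-\eta_k\leq(16e+4en/k)^{d-1}\norm{q}_S$, which implies the claim.
\end{proof}

\subsection{Error relative to the operator norm}

We use the following result, whose statement in~\cite{JWX} is in terms of half the trace norm.

\begin{theorem}[Quantum de Finetti theorem {\cite[Theorem 1.3]{JWX}}]\label{thm:definetti}
Let $n\geq2$ and $2\leq d\leq k$. Let $\sigma$ be the marginal on $d$ tensor factors of a state on $S^k(\complex^n)$. Then some $\tau\in\operatorname{conv}\{(uu^\dagger)^{\otimes d}:u\in\complex^n,\ \norm{u}=1\}$ satisfies $\norm{\sigma-\tau}_1\leq8d\sqrt{n-1}/k$.
\end{theorem}

\begin{proof}[Proof of~\eqref{eq:sqrt}]
For unit $z$, equation~\eqref{eq:average} and Lemma~\ref{lem:N} give $P(z,\bar z)\geq\pmin N(z,\bar z)\geq\min\{\pmin,0\}$. Applying Theorem~\ref{thm:definetti} to a lowest eigenvector of $P_k$, we obtain
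\[
\pmin-\lambda_{\min}(P_k)\leq\max\{\pmin,0\}+\norm{P}_\infty\frac{8d\sqrt n}{k}.
\]
This proves~\eqref{eq:sqrt} if $\pmin\leq0$. It also does so if $k<3d^2n$, since Lemma~\ref{lem:normN} then gives $\pmin\leq5\norm{P}_\infty/n\leq15d^2\norm{P}_\infty/k$.

Suppose now that $\pmin>0$ and $t=d^2n/k\leq1/3$. By Lemma~\ref{lem:normN},
\[
\norm{Q}_\infty\leq\norm{P}_\infty+\pmin\norm{N}_\infty\leq2\norm{P}_\infty.
\]
We estimate the numbers $b_j(q)$. For a real unit vector $x$, the symmetrization of $x^{\otimes (d-2)}\otimes(J-x\otimes x)$ has squared norm $2(n-1)/(d(d-1))\leq4n/d^2$. Thus
\[
b_1(q)\leq(1+2\sqrt n/d)\norm{Q}_\infty.
\]
If $j\leq2\lfloor d/2\rfloor$, each copy of $J$ can be placed within the first $d$ or within the last $d$ arguments of $q$. As $\norm{J}=\sqrt n$, this gives $b_j(q)\leq n^{j/2}\norm{Q}_\infty$. In the remaining case $j=d$ is odd, and expanding one copy of $J$ gives $b_j(q)\leq n^{(j+1)/2}\norm{Q}_\infty$. So $b_j(q)\leq n^{j-1}\norm{Q}_\infty$ for all $j\geq2$. Since $\sum_{j\geq2}t^{j-1}/j!\leq1/5$, Proposition~\ref{prop:reduction} yields
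\[
\pmin-\eta_k\leq\frac53\cdot2\norm{P}_\infty\cdot\frac{2d\sqrt n+\frac65d^2}{k}\leq\norm{P}_\infty\frac{7d\sqrt n+4d^2}{k}.\qedhere
\]
\end{proof}

\section{Proof of the lower bounds}\label{sec:lower}

We now exhibit test vectors for~\eqref{eq:rayleigh}. One construction is adapted to levels above the dimension, and the other to levels below it.

\subsection{Levels above the dimension}

Write $x=(x_1,y)$ and $f_j=x_1^{2d-2j}\norm{y}^{2j}$. The next lemma is an explicit computation, carried out in Appendix~\ref{app:trial}.

\begin{lemma}\label{lem:trial}
If $k\geq8d^2n$, there is a unit vector $\psi\in\F_k$ for which $\ell(f)=k^{-d}\ip{\psi}{W(f)\psi}$ satisfies
\[
\ell(f_0)\leq1,\qquad\ell(f_1)\leq-\frac{n}{800k},\qquad|\ell(f_j)|\leq\Big(\frac{10jn}{k}\Big)^j\quad(1\leq j\leq d).
\]
\end{lemma}

\begin{prop}\label{prop:zonal}
Let $p=\sum_{j=1}^da_jf_j$ be nonnegative, with $a_1>0$ and $|a_j|\leq a_1(2d)^{2j}/(d^2(2j)!)$ for $j\geq2$. Then $\pmin=0$, and for all $k\geq d$,
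\[
\eta_k\leq\xi_k\leq-c\,a_1\min\{1/d^2,\ n/k\}.
\]
\end{prop}

\begin{proof}
We have $p(e_1)=0$. Put $t=d^2n/k$. Apply Lemma~\ref{lem:trial}, using $j^j\leq(2j)!$, $s=\sum_j\binom djf_j$ and $\binom dj\leq(ed/j)^j$. If $t$ is at most a small absolute constant $t_0$, we get
\[
\ell(p)\leq\frac{a_1}{d^2}\Big(-\frac{t}{800}+\sum_{j\geq2}(40t)^j\Big)\leq-\frac{a_1n}{1600k},\qquad\ell(s)\leq1+\sum_{j\geq1}(10et)^j\leq2.
\]
Since $(k)_d\leq k^d$, both $\eta_k$ and $\lambda_{\min}(P_k)$ are then at most $-a_1n/(3200k)$. If $t>t_0$, use monotonicity to compare with the level $\lceil d^2n/t_0\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sqrt}(a) and (b)]
Let $\rho'=\sum_{i\geq2}z_i^2$ and $D'=\sum_{i\geq2}z_i\partial_i$. Expanding $f_1(z+\bar z)$ gives
\begin{equation}\label{eq:Wf1}
(2d-1)W(f_1)=d\,z_1^{d-1}\partial_1^{d-1}D'+\frac{d-1}{2}(A+A^\dagger),\qquad A=\rho'z_1^{d-2}\partial_1^d.
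\end{equation}
On $\F_d$, the first term is $d!$ times the projection onto the span of the $z_1^{d-1}z_i$ with $i\geq2$. The second acts on the span of $z_1^d$ and $z_1^{d-2}\rho'$, with norm $\frac{d-1}{2}\,d!\sqrt{2(n-1)/(d(d-1))}\leq d!\sqrt n$. These two spans are orthogonal, so $\norm{M(f_1)}_\infty\leq\sqrt n/d$. Part (a) follows from Proposition~\ref{prop:zonal} with $p=f_1$.

For (b), adding $s$ to $p$ does not change $\pmin-\eta_k$, and $s-x_1^{2d}=\sum_{j\geq1}\binom djf_j$. This form satisfies the hypothesis of Proposition~\ref{prop:zonal} with $a_1=d$, because $\binom dj\leq d^j/j!$ and $(2j)!/(4^jj!)\leq j!\leq d^{j-1}$.
\end{proof}

\subsection{Levels below the dimension}

We need a standard fact about random tensors.

\begin{lemma}\label{lem:random}
There is an absolute constant $C$ such that for all $d$ and $m$, some $d$-linear form $f$ on $\complex^m$ with coefficients $\pm1$ satisfies $|f(v_1,\dots,v_d)|\leq C^d\sqrt m\,\norm{v_1}\cdots\norm{v_d}$ for all $v_i\in\complex^m$.
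\end{lemma}

\begin{proof}
Choose the signs independently and uniformly. At fixed real unit vectors, Hoeffding's inequality gives $\Pr(|f|>\tau)\leq2e^{-\tau^2/2}$. The real unit sphere has a $\frac1{2d}$-net with at most $(1+4d)^m$ points. Take $\tau^2=2dm\ln(1+4d)+2$. By the union bound, some $f$ is bounded by $\tau$ on all tuples from the net, and hence by $2\tau$ on all real unit vectors. Splitting into real and imaginary parts costs a further factor $2^{d/2}$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:range}]
First consider the Chebyshev form
\[
p=\big(\operatorname{Im}(x_1+i\norm{y})^d\big)^2=\sum_{j=1}^d\frac12\Big[\binom dj-(-1)^j\binom{2d}{2j}\Big]f_j.
\]
Its range on the sphere is $[0,1]$, and its coefficients satisfy $a_1=d^2$ and $|a_j|\leq\binom{2d}{2j}$. Proposition~\ref{prop:zonal} gives $\Err(n,d,k)\geq c\min\{1,d^2n/k\}$.

It remains to prove that $1+\Err(n,d,k)\geq(cn/k)^{d-1}$, and we may assume $n\geq8k$. Let $m=\lfloor(n-2)/(2d)\rfloor\geq n/(4d)$. For $0\leq j\leq dm$ put
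\[
\omega_j=(z_{2j+1}+iz_{2j+2})/\sqrt2,\qquad\omega_j'=(z_{2j+1}-iz_{2j+2})/\sqrt2.
\]
These are part of a unitary coordinate system. Split $\omega_1,\dots,\omega_{dm}$ into $d$ groups of size $m$, and let $f(\omega)$ be the form from Lemma~\ref{lem:random}. Thus $\norm{f}^2=m^d$ in $\F$. Take $p(x)=-|f(\omega(x))|^2$. On the real unit sphere $\sum_j|\omega_j|^2\leq1/2$, so the arithmetic-geometric mean inequality gives
\[
\pmax-\pmin=-\pmin\leq C^{2d}m(2d)^{-d}.
\]

Let $a=\lfloor k/d\rfloor$ and $\psi=f^a\omega_0^{k-ad}$. Since $\psi$ depends only on the $\omega_j$, we have $\Delta\psi=0$. For the same reason, the terms of $p(z+\bar z)=-f(\omega+\bar\omega')f(\omega'+\bar\omega)$ that involve $\omega'$ or $\bar\omega'$ contribute nothing to $\ip{\psi}{\Op(p(z+\bar z))\psi}$. Put $B=f(\partial_\omega)$, the adjoint of multiplication by $f$. Lemmas~\ref{lem:wick} and~\ref{lem:N} now give
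\[
-\eta_k\geq\frac{1}{2^d(k)_d}\cdot\frac{\norm{Bf^a}^2}{\norm{f^a}^2}.
\]

The Leibniz rule gives the identity $\norm{f\phi}^2=\sum_\alpha\norm{(\partial^\alpha f)(\partial)\phi}^2/\alpha!$ (see~\cite{Rez93}). Keeping the terms with $|\alpha|\in\{0,d\}$, we get $\norm{f\phi}^2\geq\norm{B\phi}^2+m^d\norm{\phi}^2$. Let $r_j=\norm{f^j}^2/\norm{f^{j-1}}^2$. Since $\ip{f^{j-1}}{Bf^j}=\norm{f^j}^2$, Cauchy--Schwarz gives $\norm{Bf^j}^2\geq r_j\norm{f^j}^2$. Hence $r_{j+1}\geq r_j+m^d$, and so $r_a\geq am^d$. As $a\geq k/(2d)$, we conclude that
\[
1+\Err(n,d,k)\geq\frac{-\eta_k}{-\pmin}\geq\frac{1}{(2C^2)^d}\Big(\frac{2dm}{k}\Big)^{d-1}\geq\Big(\frac{cn}{k}\Big)^{d-1}.\qedhere
\]
\end{proof}

\section{Proof of the exact rate}\label{sec:exact}

We first reduce the limit in Theorem~\ref{thm:limit} to a quadratic problem at the complex zeros of $Q$. We then solve this problem at real zeros, and compare the answer with published numerics.

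\subsection{Reduction to a quadratic problem}

Let $Z$ be the set of unit vectors $u\in\complex^n$ with $Q(u,\bar u)=0$. For $u\in Z$, let $h_u$ be the quadratic Taylor term of $w\mapsto Q(u+w,\overline{u+w})$ on $u^\perp\cong\complex^{n-1}$. For a real-valued polynomial $h(w,\bar w)$ of degree at most two, put
\[
e(h)=\inf\{\ip{F}{\Op(h)F}:\ F\in\complex[w],\ \norm{F}=1\}.
\]
Writing $F_m$ for the homogeneous parts of $F$, the form $\ip{F}{\Op(h)F}$ is continuous in the norm $(\sum_m(m+1)\norm{F_m}^2)^{1/2}$. So the infimum is unchanged if we allow entire functions for which this norm is finite. We call such functions \emph{admissible}.

\begin{theorem}\label{thm:general}
For every $p\in S^{2d}(\V^*)$,
\[
\lim_{k\to\infty}k(\pmin-\eta_k)=\max_{u\in Z}\frac{-e(h_u)}{N(u,\bar u)}.
\]
\end{theorem}

The proof uses the following lemma of Shnol type, which is proved in Appendix~\ref{app:shnol}.

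\begin{lemma}\label{lem:shnol}
Let $h(w,\bar w)\geq0$ be a polynomial of degree at most two, with quadratic part $h_2$. Suppose that $\Op(h)F=\lambda F$, where $\lambda\in\real$ and $F\neq0$ is entire with $|F(w)|\leq e^{\norm{w}^2/2}$. Then $\lambda\geq e(h_2)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Put $\epsilon_k=\pmin-\eta_k$. The sequence $k\epsilon_k$ is bounded, by Theorem~\ref{thm:range}.

\emph{Rescaling.} Take unitary coordinates $(z_0,w)\in\complex\times\complex^{n-1}$. For $\psi\in\F_k$ let $(R_k\psi)(w)=\psi(1,w/\sqrt k)$. Let $H$ be a Hermitian form of bidegree $(d,d)$, whose value at $(1,w)$ is $\sum H_{\alpha\beta}w^\alpha\bar w^\beta$. With $D=\sum_iw_i\partial_i$, a check on monomials shows that
\begin{equation}\label{eq:scaling}
k^{-d}R_k\Op(H)\psi=\sum_{\alpha,\beta}\frac{H_{\alpha\beta}}{k^{(|\alpha|+|\beta|)/2}}\,w^\alpha\prod_{i=|\beta|}^{d-1}\Big(1-\frac{i+D}{k}\Big)\,\partial^\beta R_k\psi.
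\end{equation}

\emph{Lower bound.} Fix $u\in Z$ and choose the coordinates so that $u=(1,0)$. Since $Q\geq0$, its constant and linear coefficients vanish. Fix a polynomial $F\neq0$, and let $\psi_k=R_k^{-1}F\in\F_k$ for large $k$. The monomials $R_k^{-1}w^\alpha$ are orthogonal, with squared norms $k^{|\alpha|}(k-|\alpha|)!\,\alpha!=(1+o(1))k!\,\alpha!$. Hence~\eqref{eq:scaling} gives
\[
k\,\frac{\ip{\psi_k}{W(q)\psi_k}}{\ip{\psi_k}{W(s)\psi_k}}\longrightarrow\frac{\ip{F}{\Op(h_u)F}}{N(u,\bar u)\norm{F}^2}.
\]
By~\eqref{eq:rayleigh}, $\liminf_k k\epsilon_k\geq-e(h_u)/N(u,\bar u)$ for every $u\in Z$.

\emph{Upper bound.} Pass to a subsequence along which $k\epsilon_k$ tends to its upper limit $\lambda$. We pass to further subsequences without comment. Choose $0\neq\psi_k\in\F_k$ with
\begin{equation}\label{eq:eigen}
W(q)\psi_k=-\epsilon_kW(s)\psi_k.
\end{equation}
Let $u_k$ maximize $|\psi_k|$ on the complex unit sphere, and scale so that $\psi_k(u_k)=1$. At level $k$ we use unitary coordinates in which $u_k=(1,0)$. We may assume that these coordinate systems converge, and in particular that $u_k\to u$.

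The polynomials $G_k=R_k\psi_k$ satisfy $G_k(0)=1$ and
\[
|G_k(w)|\leq(1+\norm{w}^2/k)^{k/2}\leq e^{\norm{w}^2/2}.
\]
It follows that $\nabla G_k(0)=0$. By Montel's theorem, we may assume that $G_k$ converges locally uniformly, with all derivatives, to an entire function $F$. This function has $F(0)=1$ and obeys the bound $|F(w)|\leq e^{\norm{w}^2/2}$.

Apply $k^{1-d}R_k$ to~\eqref{eq:eigen} and use~\eqref{eq:scaling}. The right side tends to $-\lambda N(u,\bar u)F$. Let $Q^{(k)}_{\alpha\beta}$ be the coefficients of $Q$ in the coordinates at level $k$, and evaluate the left side at $w=0$. Only terms with $\alpha=0$ remain. Those with $|\beta|=1$ vanish, and those with $|\beta|\geq2$ are bounded. Therefore $Q^{(k)}_{00}=O(1/k)$, and so $u\in Z$.

The functions $w\mapsto\sum Q^{(k)}_{\alpha\beta}w^\alpha\bar w^\beta$ are nonnegative and have uniformly bounded second derivatives on the unit ball. As their values at $0$ are $O(1/k)$, their gradients at $0$ are $O(k^{-1/2})$. We may therefore assume that the polynomials
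\[
\sum_{\alpha,\beta}k^{1-(|\alpha|+|\beta|)/2}Q^{(k)}_{\alpha\beta}w^\alpha\bar w^\beta
\]
converge coefficientwise. The limit $h$ is nonnegative, has degree at most two, and has quadratic part $h_u$. Equation~\eqref{eq:eigen} becomes $\Op(h)F=-\lambda N(u,\bar u)F$ in the limit. Lemma~\ref{lem:shnol} gives $\lambda\leq-e(h_u)/N(u,\bar u)$. Together with the lower bound, this shows that the limit exists and that the maximum is attained at $u$.
\end{proof}

\subsection{Evaluation at real minimizers}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Let $x$ be a real minimizer, so that $x\in Z$ and $\nabla q(x)=0$. The Euclidean Hessian of $q$ at $x$ annihilates $x$, and on $x^\perp$ it is the Hessian of $p$ on the sphere. Let $\lambda_1,\dots,\lambda_{n-1}\geq0$ be its eigenvalues there, whose sum is $\Delta_Sp(x)$. Expanding $q((x+w)^d,(x+\bar w)^d)$ in an eigenbasis gives
\[
h_x=\frac{1}{2(2d-1)}\sum_j\lambda_j\Big(d|w_j|^2+\frac{d-1}{2}(w_j^2+\bar w_j^2)\Big).
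\]
Let $\sigma=(\sqrt{2d-1}+1)/2$ and $\tau=(\sqrt{2d-1}-1)/2$. Then $\sigma^2+\tau^2=d$ and $2\sigma\tau=d-1$, so
\[
d\,w_j\partial_j+\frac{d-1}{2}(w_j^2+\partial_j^2)=(\sigma\partial_j+\tau w_j)^\dagger(\sigma\partial_j+\tau w_j)-\tau^2.
\]
Every $\sigma\partial_j+\tau w_j$ annihilates $\exp(-\frac{\tau}{2\sigma}\sum_iw_i^2)$, which is admissible because $\tau<\sigma$. Hence
\[
-e(h_x)=\frac{\tau^2}{2(2d-1)}\Delta_Sp(x)=\frac18\Big(1-\frac1{\sqrt{2d-1}}\Big)^2\Delta_Sp(x).
\]
Since $N(x,x)=1$, Theorem~\ref{thm:general} shows that the limit is at least $\Lambda(p)$.

By~\eqref{eq:average}, a unit vector $u$ lies in $Z$ exactly when $q$ vanishes on the real span of $\operatorname{Re}u$ and $\operatorname{Im}u$. If the minimizers contain no great circle, then each $u\in Z$ is a phase times a real minimizer. The phase affects neither $e(h_u)$ nor $N(u,\bar u)$, so the limit equals $\Lambda(p)$.

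If $\Lambda(p)=0$, then the Hessian of $q$ vanishes at every real zero of $q$. By~\eqref{eq:average}, $h_u=0$ for all $u\in Z$, and the limit is zero.
\end{proof}

\begin{example}[Motzkin form]
The form $p=x_1^4x_2^2+x_1^2x_2^4-3x_1^2x_2^2x_3^2+x_3^6$ has $\pmin=0$. Its minimizers are $\pm e_1$ and $\pm e_2$, where $\Delta_Sp=2$, and $(\pm1,\pm1,\pm1)/\sqrt3$, where $\Delta_Sp=40/9$. Theorem~\ref{thm:limit} gives
\[
\lim_k k(\pmin-\eta_k)=\frac{6-2\sqrt5}{9}=0.16976\ldots
\]
The bounds reported in~\cite[Table 1]{LJ} for $k=20,40,80,160$ give the values $0.210$, $0.187$, $0.178$ and $0.174$.

Theorem~\ref{thm:limit} also implies that $2\eta_{2k}-\eta_k=\pmin+o(1/k)$ for every form, although this estimate need not be a lower bound. For the Motzkin form, $2\eta_{160}-\eta_{80}$ is about twenty times closer to $\pmin$ than $\eta_{160}$ is.
\end{example}

\section{Tensor optimization}\label{sec:tensor}

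Let $p$ be a multi-homogeneous form of multidegree $(2d_1,\dots,2d_m)$ on $\real^{n_1}\times\dots\times\real^{n_m}$, with all $d_i\geq1$. Let $\pmin$ and $\pmax$ be its extreme values on the product of the unit spheres. The m-HRSOS bound $\eta_k$ of~\cite[Section 6]{LJ} is defined as before, with $s=\prod_i\norm{x_i}^{2d_i}$ and with level $k$ in each factor.

\begin{theorem}\label{thm:tensor}
If $t=\frac1k\sum_id_i^2n_i\leq\frac13$, then $\pmin-\eta_k\leq2t(\pmax-\pmin)$.
\end{theorem}

\begin{proof}
Let $\psi\neq0$ be a real polynomial that is homogeneous of degree $k$ in each block of variables. By~\eqref{eq:wick}, the Rayleigh quotient in~\eqref{eq:rayleigh} is again $\E[\hat\psi^2\hat q]/\E[\hat\psi^2\hat s]$. For $f\in\{q,s\}$, expand $\hat f$ in each block as in Proposition~\ref{prop:reduction}, and apply~\eqref{eq:banach} in each block. The term with index $(j_1,\dots,j_m)$ contributes at most
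\[
(\max|f|)\prod_i\frac{(2d_i^2n_i)^{j_i}}{j_i!}\ \E\Big[\hat\psi^2\prod_i\norm{x_i}^{2d_i-2j_i}\Big]
\]
in absolute value. If all blocks but one are frozen, then $\hat\psi$ is the transform of a form of degree $k$ in the remaining block. Applying Lemma~\ref{lem:moments}(a) to one block at a time bounds the expectation by $\E[\hat\psi^2s]\prod_i(2k)^{-j_i}$. Summing over the nonzero indices gives
\[
\big|\E[\hat\psi^2\hat f]-\E[\hat\psi^2f]\big|\leq(e^t-1)(\max|f|)\,\E[\hat\psi^2s].
\]
The relative error is thus at most $(e^t-1)/(2-e^t)\leq2t$.
\end{proof}

\begin{example}[Tensor spectral norm]
Let $T\in\real^{n_1}\otimes\dots\otimes\real^{n_m}$ have real spectral norm $\norm{T}_\sigma$. Following~\cite{LJ}, add a coordinate $y_i$ to the $i$-th block and take $p=T(x_1,\dots,x_m)\,y_1\cdots y_m$. Then $\pmax=-\pmin=2^{-m}\norm{T}_\sigma$. For $k\geq3\sum_i(n_i+1)$, Theorem~\ref{thm:tensor} gives
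\[
\norm{T}_\sigma\leq-2^m\eta_k\leq\Big(1+\frac4k\sum_i(n_i+1)\Big)\norm{T}_\sigma.
\]
The error bound in~\cite{LJ} has order $2^{m/2}m\max_in_i\norm{T}_2/k$. At these levels we have removed the factor $2^{m/2}$ and replaced the Frobenius norm by the spectral norm.
\end{example}

\appendix

\section{Proof of Lemma~\ref{lem:trial}}\label{app:trial}

Put $\nu=n-1$ and $t=d^2n/k\leq1/8$. Let $\phi_a$ be the normalization of $z_1^{k-2a}(\rho')^a$. We take
\[
\psi=\frac{\phi_a-\beta\phi_{a+1}}{\sqrt{1+\beta^2}},\qquad a=\Big\lfloor\frac{\nu}{64}\Big\rfloor,\qquad\beta=\sqrt{\frac{\nu}{32(a+1)}}\leq\sqrt2.
\]
The degree of $\psi$ in $z'=(z_2,\dots,z_n)$ is $2a+2\leq n+1$. Since $W(f_0)=z_1^d\partial_1^d$, we have $\ell(f_0)\leq1$.

\emph{The estimate for $f_1$.} We use~\eqref{eq:Wf1}. Its first term is diagonal on the vectors $\phi_i$, with entries at most $2idk^{d-1}$. Since $\norm{(\rho')^{a+1}}^2=2(a+1)(2a+\nu)\norm{(\rho')^a}^2$, we have
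\[
\ip{\phi_{a+1}}{A\phi_a}=\sqrt{2(a+1)(2a+\nu)}\,\sqrt{(k-2a)_d\,(k-2a-2)_{d-2}}\geq\sqrt{2(a+1)\nu}\;k^{d-1}(1-t).
\]
Here we used that each of the $2d-2$ factors under the second root is at least $k-n-d$, and that $d(n+d)\leq d^2n$. Now $\beta\sqrt{2(a+1)\nu}=\nu/4$ and $d-1\geq d/2$, so
\begin{align*}
(2d-1)(1+\beta^2)\,k\,\ell(f_1)&\leq2da+2d(a+1)\beta^2-\frac{(d-1)\nu(1-t)}{4}\\
&\leq d\nu\Big(\frac1{32}+\frac1{16}-\frac7{64}\Big)=-\frac{d\nu}{64}.
\end{align*}
As $1+\beta^2\leq3$ and $\nu\geq n/2$, this gives $\ell(f_1)\leq-n/(768k)$.

\emph{The estimate for $f_j$.} Let $B=\Op(\rho'(z'+\bar z')^j)$. Let $\phi,\phi'$ be polynomials in $z'$ of degree at most $n+1$, and let $y,g$ be independent standard Gaussian vectors in $\real^\nu$. We apply~\eqref{eq:wick}, then Cauchy--Schwarz, and then Lemma~\ref{lem:moments}(b) in the $2\nu$ variables $(y,g)$. This gives
\[
|\ip{\phi'}{B\phi}|\leq\E\big[|\hat\phi'(y)||\hat\phi(y)|(\norm{y}^2+\norm{g}^2)^j\big]\leq(8n+4j)^j\norm{\phi'}\norm{\phi}\leq(10jn)^j\norm{\phi'}\norm{\phi}.
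\]
Applying this to homogeneous components gives the same bound for the part $B_r$ of $B$ that changes degree by $2r-2j$. We have
\[
\binom{2d}{d}W(f_j)=\sum_{r=0}^{2j}\binom{2d-2j}{d-r}z_1^{d-r}\partial_1^{d-2j+r}B_r,
\]
where terms with a negative exponent are omitted. The compression of $z_1^{d-r}\partial_1^{d-2j+r}$ to polynomials of degree at most $k$ has norm at most $k^{d-j}$. By Vandermonde's identity, the binomial coefficients on the right sum to at most $\binom{2d}{d}$. Hence $|\ell(f_j)|\leq(10jn/k)^j$.\qed

\section{Proof of Lemma~\ref{lem:shnol}}\label{app:shnol}

Let $\nu$ be the number of variables. For $0<t<1$ put $F^t(w)=F(tw)$. The growth bound gives
\[
\Phi(t):=\norm{F^t}^2=\sum_mt^{2m}\norm{F_m}^2\leq(1-t^2)^{-\nu}.
\]
So each $F^t$ is admissible. Moreover $(1-t)\Phi'(t)\leq(\nu+1)\Phi(t)$ along some sequence $t\to1$, since otherwise $\Phi$ would grow at least as fast as $(1-t)^{-\nu-1}$.

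Let $a_{mm'}=\ip{F_m}{(\Op(h)-\lambda)F_{m'}}$. This matrix is Hermitian, vanishes for $|m-m'|>2$, and satisfies $|a_{mm'}|=O(m+1)\norm{F_m}\norm{F_{m'}}$. Its rows sum to zero by the eigenvalue equation, and hence so do its columns. For $t\geq1/2$ it follows that
\[
\ip{F^t}{(\Op(h)-\lambda)F^t}=-\frac12\sum_{m,m'}(t^m-t^{m'})^2a_{mm'}=O\big((1-t)^2(\Phi(t)+\Phi'(t))\big).
\]
This is $o(\Phi(t))$ along the chosen sequence, so $\lambda\geq e(h)$.

It remains to compare $e(h)$ with $e(h_2)$. A nonnegative quadratic polynomial attains its minimum at some point $b$, and then $h(w)=h(b)+h_2(w-b)$. The map
\[
(TG)(w)=e^{-\bar b\cdot w-\norm{b}^2/2}\,G(w+b)
\]
preserves the norm and sends polynomials to admissible functions. It satisfies $T(w_i-b_i)=w_iT$ and $T(\partial_i-\bar b_i)=\partial_iT$. For every polynomial $G$ we therefore have
\[
\ip{G}{\Op(h)G}=h(b)\norm{G}^2+\ip{TG}{\Op(h_2)TG}\geq e(h_2)\norm{G}^2.
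\]
Thus $\lambda\geq e(h)\geq e(h_2)$.\qed

\end{document}
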